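# Scale-Invariant Sparse PCA on Meta-elliptical Data Is Asymptotically a Gaussian Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the ranks of high dimensional meta-elliptical data can be converted into a matrix that is close in total variation to a Gaussian sample correlation matrix with the same latent correlation and sample size. The conversion uses neither the marginal transformations nor the law of the generating variable. It is valid in sparse PCA models with $s$ correlated variables among $d$, over a nonparametric class of generators containing the multivariate $t$, when $s\ll n$ and $d\gg sn^2$ up to logarithmic factors. Gaussian rates, sharp constants, limit laws, tests and confidence sets therefore carry over to these models. For the nonparanormal subfamily no lower bound on $d$ is needed. Without sparsity, its ranks are asymptotically equivalent to the Gaussian sample correlation matrix if and only if $d\log\log n/n\to0$.

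**Keywords:** Asymptotic equivalence; Elliptical copula; High dimensional statistics; Principal component analysis; Ranks

## 1 Introduction

Scale-invariant principal component analysis (PCA) estimates the leading eigenvectors of a $d\times d$ correlation matrix $\Sigma$ from $n$ observations. For Gaussian data its input is the Pearson correlation matrix. Han and Liu (2014) extended sparse PCA to the meta-elliptical family, where an elliptical vector is observed through unknown increasing transformations of its coordinates. Using Kendall's tau, they estimated an $s$-sparse eigenvector at the rate $s\sqrt{\log d/n}$. They argued that the larger model costs little.

Later work reached the rate $\sqrt{s\log d/n}$ under further conditions (Mitra and Zhang, 2014; Han and Liu, 2017; Barber and Kolar, 2018). Such results leave three issues open: (i) they compare orders of magnitude only; (ii) each procedure needs its own analysis; (iii) they do not tell whether unknown margins and heavy tails destroy information.

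More is known when the latent vector is Gaussian, which is the nonparanormal model. For fixed $d$, normal scores are efficient (Klaassen and Wellner, 1997), and the rank likelihood has the local limit of a Gaussian model with unknown variances (Hoff et al., 2014). In high dimensions, Zhao (2026) showed that the normal scores matrix is entrywise within $O_P((\log d+\log\log n)/n)$ of the latent Pearson matrix. Entrywise closeness does not imply closeness of the joint laws.

In this article we compare the statistical experiments themselves. For sparse PCA on meta-elliptical data with an unknown generator, we construct from the ranks a matrix that no test can asymptotically distinguish from a Gaussian Pearson matrix. For nonparanormal data, we also find the exact dimension at which this stops being possible. Both results rest on a stability property of Gaussian correlation matrices under small measure-preserving perturbations.

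Section 2 gives the background, Section 3 the model and the method, and Section 4 the results. Section 5 discusses related ideas and limitations. The proofs are in the Appendix.

## 2 Meta-elliptical Distributions and Experiments

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_m$ for an $L^m$ norm. Let $x^\circ=x/|x|$ and $\mathrm{Cor}(x_1,\dots,x_d)=[\langle x_j^\circ,x_k^\circ\rangle]$. For $v,x\in\mathbb R^n$, the vector $e^vx$ has entries $e^{v_i}x_i$. Total variation distance is denoted by TV. We put
$$L=\log n,\qquad \ell=\log\log n .$$
A number $M>1$ is fixed throughout. Constants $c,C$ depend only on $M$, and $n$ is large.

### 2.1 Meta-elliptical Distribution

**Definition 2.1** (Han and Liu, 2014). Let $\Sigma$ be a nonsingular correlation matrix. We write $X\sim ME_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and
$$(f_1(X_1),\dots,f_d(X_d))^T\overset{d}{=}\xi\,\Sigma^{1/2}U,$$
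where $U$ is uniform on $\mathbb S^{d-1}$ and the generator $\xi>0$ is independent of $U$. The case $\xi\sim\chi_d$ is the nonparanormal distribution.

Given $n$ independent observations, let $R_j$ be the rank vector of the $j$-th variable. The law of $R=(R_1,\dots,R_d)$ depends only on $(\Sigma,\xi)$.

### 2.2 Comparison of Experiments

Let $z_1,\dots,z_d\in\mathbb R^n$ be the columns of a matrix with independent $N_d(0,\Sigma)$ rows. Let $\mathsf P_\Sigma$ be the law of the Pearson matrix $\mathrm{Cor}(z_1,\dots,z_d)$.

**Definition 2.2** (Le Cam, 1986). For a set $\Theta$ of correlation matrices, $\Delta(\xi,\Theta)$ is the infimum of the $\epsilon$ with the following property. There are two randomized maps, not depending on $\Sigma$, that carry the law of $R$ to $\mathsf P_\Sigma$ and back, each with TV error at most $\epsilon$ for all $\Sigma\in\Theta$.

The Pearson matrix generates $(z_1^\circ,\dots,z_d^\circ)$ exactly: choose unit vectors with this Gram matrix and apply a uniformly random rotation. The difficult direction is from ranks to $\mathsf P_\Sigma$.

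## 3 Methodology

### 3.1 Statistical Model

**Definition 3.1.** For $1\le s\le d$, let $\Theta_d(s)$ consist of the correlation matrices with eigenvalues in $[1/M,M]$ that agree with the identity outside $J\times J$, for some unknown set $J$ of size $s$. Let $\Xi$ consist of the generators for which $\log\xi$ has a distribution function $H$ with absolutely continuous density $h$ satisfying
$$\int h'^2/h\le M,\qquad h\ge H(1-H)/M .$$

The class $\Theta_d(s)$ contains the usual sparse spiked models with bounded spectrum, and $\Theta_d(d)$ imposes no sparsity. The second condition on $h$ holds for log-concave densities of bounded variance. For $M$ large, $\Xi$ thus contains the multivariate $t$, $F$ and exponential generators in Schemes 4–6 of Han and Liu (2014).

### 3.2 Method

An elliptical observation is a Gaussian vector multiplied by a scale $e^{v_i}$. We learn these scales by comparing observations across variables. For $g\sim N_n(0,I)$, let $\pi_v$ be the law of the rank vector of $e^vg$. For distinct $i,j,k$, let $p_{ijk}(v)$ be the probability that entry $i$ of $e^vg$ lies between entries $j$ and $k$.

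**Lemma 3.2.** *We have $e^{2v_i}\tan(\pi p_{ijk}(v))=e^{2v_j}\tan(\pi p_{jik}(v))$.*

*Proof.* Consider the triangle with vertices on three coordinate axes at distances $e^{v_i},e^{v_j},e^{v_k}$ from the origin. By Sheppard's formula for Gaussian signs, $\pi p_{ijk}$ is its angle at vertex $i$. The edges leaving this vertex have inner product $e^{2v_i}$. Both sides therefore equal twice the area. ∎

A point estimate of $v$ is not enough, because its error is shared by all $d$ columns. We use it only to center a prior.

**Algorithm 1**

*Input:* the ranks $R_1,\dots,R_d$.

1. Let $\hat p_{ijk}$ be the fraction of variables for which observation $i$ lies between observations $j$ and $k$. Choose $\hat v$ minimizing $\max_{ijk}|p_{ijk}(v)-\hat p_{ijk}|$ to within $1/d$.
2. Put $\tau^2=nL^4/d$ and draw $v^*\sim N_n(\hat v,\tau^2I)$.
3. Draw $\tilde v$ from the density proportional to
$$1\{|v-v^*|\le2\tau\sqrt n\}\,e^{-|v-v^*|^2/(2\tau^2)}\prod_{j=1}^d\pi_v(R_j).$$
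4. Independently for each $j$, draw $x_j\sim N_n(0,I)$ conditioned on $e^{\tilde v}x_j$ having rank vector $R_j$.

*Output:* $\widetilde C=\mathrm{Cor}(x_1,\dots,x_d)$.

For nonparanormal data we run only Step 4, with $\tilde v=0$, and call the output $\widetilde C^0$. This step just rearranges a fresh normal sample for each variable, as in Bell and Doksum (1965). Let $a=E\langle x^\circ,z^\circ\rangle$, where $x,z$ are independent sorted standard normal samples of size $n$, and put
$$\Sigma_a=a^2\Sigma+(1-a^2)I,\qquad \check C=I+(\widetilde C^0-I)/a^2 .$$
We will see that $1-a\asymp\ell/n$.

## 4 Theoretical Properties

### 4.1 Stability of the Gaussian Correlation Matrix

Call a Markov kernel $\mathsf K$ on $\mathbb S^{n-1}$ *admissible* if it preserves the uniform law and commutes with $x\mapsto-x$.

**Theorem 4.1.** *Let $\mathsf K$ be admissible and move each point by at most $\sqrt{\beta/n}$, where $1\le\beta\le L^4$. Given the Gaussian columns, draw $u_j\sim\mathsf K(z_j^\circ,\cdot)$ independently. For every $d$ and $\Sigma\in\Theta_d(s)$,*
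$$\mathrm{TV}(\mathrm{Cor}(u_1,\dots,u_d),\mathsf P_\Sigma)\le C\beta^2\sqrt{s/n}.$$

*Proof.* We average the likelihood ratio over rotations and reduce its second moment to an estimate for one column. See Appendices A.2–A.4. ∎

No smoothness of $\mathsf K$ is assumed, which is essential for ranks.

### 4.2 Meta-elliptical Sparse PCA

**Theorem 4.2.** *Suppose that $sL^{12}=o(n)$ and $sn^2L^4=o(d)$. Then*
$$\sup_{\xi\in\Xi}\ \sup_{\Sigma\in\Theta_d(s)}\mathrm{TV}(\widetilde C,\mathsf P_\Sigma)\to0
\qquad\text{and}\qquad \sup_{\xi\in\Xi}\Delta(\xi,\Theta_d(s))\to0 .$$

*Proof.* We show that $\tilde v$ can be replaced by the true log scales, and then apply Theorem 4.1. See Appendix A.5. ∎

**Corollary 4.3.** *Under these conditions, take any sequence of decision problems about $\Sigma$ with losses in $[0,1]$. Every procedure applied to $\widetilde C$ has its Gaussian risk up to a uniform $o(1)$. The minimax risk of rank procedures over $\Theta_d(s)\times\Xi$ differs by $o(1)$ from that of procedures based on the Gaussian Pearson matrix.*

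*Proof.* Compose procedures with the two maps of Theorem 4.2. The map from ranks does not depend on $\xi$. ∎

**Remark 4.4.** For the leading eigenvector $\theta_1$, the loss may be $1\{|\sin\angle(\hat\theta,\theta_1)|>r_n\}$ with any $r_n$. So constants and limit laws transfer along with rates in probability. Other choices cover support recovery, tests, confidence sets and several eigenvectors.

### 4.3 The Exact Threshold for Nonparanormal Data

**Theorem 4.5.** *Let $\xi\sim\chi_d$.*

*(i) For every $d$ and $\Sigma\in\Theta_d(s)$, $\ \mathrm{TV}(\widetilde C^0,\mathsf P_{\Sigma_a})\le C\sqrt{s\log\log n/n}$.*

*(ii) For $\Sigma\in\Theta_d(d)$, $\ \mathrm{TV}(\check C,\mathsf P_\Sigma)\le C\sqrt{d\log\log n/n}$.*

*(iii) $\Delta(\chi_d,\Theta_d(d))\to0$ if and only if $d\log\log n/n\to0$.*

*Proof.* See Appendices A.6 and A.7. ∎

**Remark 4.6.** The matrices $\Sigma_a$ and $\Sigma$ have the same eigenvectors in the same order. For PCA, part (i) is thus a reduction by sorting that holds in every dimension.

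## 5 Discussion

Two earlier results explain the threshold in Theorem 4.5. Normal scores tests lose of order $\log\log n$ observations in the normal location problem (Albers et al., 1976). A Gaussian sample with unknown covariance can be enlarged undetectably by $o(n/d)$ observations and no more (Axelrod et al., 2022). The threshold is where these two quantities meet.

The proofs also borrow three ideas: (i) resampling latent variables given ranks underlies the rank likelihood of Hoff (2007); (ii) the use of spherical harmonics and of a Gaussian comparison for random rotations follows Klartag and Regev (2011) and Ellis et al. (2024), and the passage to a subgroup is a form of Herz's (1970) majorization principle; (iii) the smoothness estimate (A.2) adapts Kaufman's (1968) argument for random projections.

We do not claim that the conditions of Theorem 4.2 are sharp, or that Algorithm 1 runs in polynomial time. Smaller $d$ for general generators, correlation outside the sparse block, and unbounded spectra remain open.

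## A Appendix

### A.1 Auxiliary Results

We use the following known facts. Spheres carry their uniform probability measures, and $\mathcal H_k(\mathbb R^D)$ denotes the homogeneous harmonic polynomials of degree $k$.

**(F1)** (Chen et al., 2015, Theorem 1.) If $y_1,\dots,y_d$ are jointly Gaussian standard vectors with joint covariance at most $pI$, then $E\prod_jF_j(y_j)\le\prod_j\|F_j(y_j)\|_p$ for all $F_j\ge0$.

**(F2)** For $m\ge2$, a polynomial of degree $k$ in Gaussian variables satisfies $\|Y\|_m\le m^{k/2}\|Y\|_2$. By polar coordinates, so does $Y\in\mathcal H_k(\mathbb R^D)$ on the sphere. Such a $Y$ has $\|\nabla Y\|_2^2=k(2k+D-2)\|Y\|_2^2$. It equals $\langle S,x^{\otimes k}\rangle$ for a symmetric traceless tensor with $|S|^2\le(D+2k)^k\|Y\|_2^2$.

**(F3)** (Branching rule and Frobenius reciprocity; Goodman and Wallach, 2009.) For large $D$, functions on $\mathbb S^{D-1}$ decompose under $O(D)$ into the irreducible representations $(j)=\mathcal H_j$. Tangent vector fields decompose into $(j)$ and $(j,1)$, $j\ge1$, where $(1,1)=\wedge^2\mathbb R^D$. The restrictions of $(j)$ and $(j,1)$ to $O(D-1)$ contain $\mathcal H_k(\mathbb R^{D-1})$ for $1\le k\le j$.

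**Lemma A.1.** *Let $O$ be uniform on $O(D)$, with $D$ large, and let $m\ge2$.*

*(a) If $F,F'\in L^2(\mathbb S^{D-1})$ have no components of degree below $k\ge1$, then*
$$\|\langle F,F'\circ O\rangle\|_m\le(Cmk/D)^{k/2}\|F\|_2\|F'\|_2 .$$

*(b) If $F$ is an odd tangent vector field, then $\|\int\langle OF(x),F(Ox)\rangle dx\|_m\le(Cm/D)\|F\|_2^2$.*

*Proof.* Write a standard Gaussian matrix as $G=OP$, with $P=(G^TG)^{1/2}$ independent of $O$. By Schur's lemma, $EP^{\otimes k}$ acts on symmetric traceless tensors as a scalar $c_k$. Testing on $\zeta^{\otimes k}$ with $\zeta=(1,i,0,\dots,0)/\sqrt2$ gives
$$c_k=E(\zeta^*P\zeta)^k\ge(E\,\mathrm{tr}P/D)^k\ge(cD)^{k/2}.$$
For unit tensors $S,S'$ of this type, $c_k\langle S,O^{\otimes k}S'\rangle=E[\langle S,G^{\otimes k}S'\rangle\mid O]$. Wick's formula gives $E\langle S,G^{\otimes k}S'\rangle^2=k!$. Hence (F2) proves (a) on $\mathcal H_k$. The same argument gives the bound $Cm/D$ on $\wedge^2\mathbb R^D$, where the scalar is $E[(\mathrm{tr}P)^2-\mathrm{tr}P^2]/(D(D-1))\ge cD$.

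Next let $\pi$ be irreducible, and let $\Pi$ project onto a copy of $\mathcal H_k(\mathbb R^{D-1})$ in its restriction. By Schur's lemma, $\int\pi(g)^*\Pi\pi(g)dg=\alpha I$ with $\alpha>0$. For unit vectors $F,F'$, let $\theta(g,O)$ be the angle between $\Pi\pi(g)F$ and $\Pi\pi(gO)F'$. Cauchy–Schwarz gives
$$\alpha^2\langle F,\pi(O)F'\rangle^2\le\alpha\int|\Pi\pi(g)F|^2\cos^2\theta(g,O)\,dg .$$
For fixed $g$, the law of $gO$ is left invariant under $O(D-1)$. So the first paragraph gives $\|\cos\theta(g,O)\|_m\le(Cmk/D)^{k/2}$. Minkowski's inequality in $L^{m/2}$ gives the same bound for $\langle F,\pi(O)F'\rangle$.

The bound passes to orthogonal sums by the triangle and Cauchy–Schwarz inequalities, which proves (a). Odd fields are fixed by $-I$, so they have no component $(1)$. Thus (F3) with $k=2$, together with the case $\wedge^2$, proves (b). ∎

### A.2 Analysis of One Column

Put $p=2M$, $\sigma^2=1/p$ and $\rho^2=1-\sigma^2$. Let $\mathsf K$ be admissible. Let $z\sim N_n(0,I)$ and $u\sim\mathsf K(z^\circ,\cdot)$, and let $w\sim N_n(0,I)$ be independent of both. Define
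$$y=\rho z+\sigma w,\quad r=|z|,\quad \delta=\sqrt n(u-z^\circ),\quad T=\langle u,y\rangle,\quad T_0=\langle z^\circ,y\rangle,$$
and $a=E\langle u,z^\circ\rangle=1-E|\delta|^2/(2n)$. Let $\mathcal Y_k(y)$ be the elements of $\mathcal H_k(y^\perp)$ with unit $L^2$ norm, extended to $\mathbb R^n$ by projection.

**Proposition A.2.** *Let $1\le b,\eta\le L^{10}$, $B=bL$ and $k_0=\lceil B\rceil$. Assume:*

*(C1) $P(|\delta|^2>B)\le n^{-2}$, $\ E|\delta|^2\le\eta$, and $\||\delta|^2-E|\delta|^2\|_4^2\le\eta$.*

*(C2) There is $A(y,t)\ge1$ with $EA(y,T_0)^{4p}\le\eta$ such that*
$$E[\,|Y(u)|\mid y,T_0]\le b^{k/2}A(y,T_0)\qquad(1\le k\le k_0,\ Y\in\mathcal Y_k(y)).$$

*Then, for $\Sigma\in\Theta_d(s)$ and $u_j$ drawn as in Theorem 4.1,*
$$\mathrm{TV}(\mathrm{Cor}(u_1,\dots,u_d),\mathsf P_{\Sigma_a})\le Cb\sqrt{s\eta/n}.$$

Let $z_a=az+\sqrt{1-a^2}\,g$, with $g$ an independent standard Gaussian vector. Denote the laws of $(y,u)$, $(y,z^\circ)$ and $(y,z_a^\circ)$ by $\nu$, $\gamma_0$ and $\gamma_1$, and expectation under $\gamma_i$ by $E_i$.

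Given $y$, describe a unit vector by its inner product $t$ with $y$ and the direction $\omega$ of its projection on $y^\perp$. Under $\gamma_i$, the direction $\omega$ is uniform and independent of $t$. The density $f_i(t\mid y)$ of $t$ depends on $y$ only through $|y|$.

For a function $\lambda(y,t,\omega)$ and $k<k_0$, let $\lambda_k$ be its component of degree $k$ in $\omega$. Let $\lambda_{k_0}$ be the sum of all remaining components.

**Lemma A.3.** *Under (C1) and (C2) there is $\lambda\ge0$, invariant under $(y,\omega)\mapsto(-y,-\omega)$, with $\lambda\gamma_1\le\nu$ and the following properties.*

*(a) $E_1\lambda\ge1-Cn^{-2}$ and $E_1\lambda\log_+\lambda\le C\eta$.*

*(b) The function $\varphi=\lambda_0-1$ satisfies $|\varphi|\le1$ and $E_1\varphi^4\le C/n$. Its average $\bar\varphi$ over $y^\circ$ satisfies $E_1\bar\varphi^2\le C\eta/n$.*

*(c) $\|\lambda_k(y,t,\cdot)\|_2\le(Cb)^{k/2}A_1(y,t)$ for $1\le k\le k_0$, where $E_1A_1^{4p}\le2\eta$.*

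*Proof.* **Step 1: crude bounds.** Let $\mathcal E=\{|\delta|^2\le B,\ |r-\sqrt n|\le B\}$, so that $P(\mathcal E^c)\le2n^{-2}$. Let $\psi$ be the $\gamma_0$-density of $P(\mathcal E,(y,u)\in\cdot)$.

The vector $x=ru$ is standard Gaussian. Given $(x,z)$, the law of $y$ is $N(\rho z,\sigma^2I)$. Replacing it by $N(\rho x,\sigma^2I)$ gives $(y,u)$ the law $\gamma_0$. These two normal laws have Kullback–Leibler divergence $\rho^2|x-z|^2/(2\sigma^2)$, and their likelihood ratio has second moment $\exp(\rho^2|x-z|^2/\sigma^2)$. By Jensen's inequality,
$$\mathrm{KL}(\nu\|\gamma_0)\le C\eta,\qquad E_0\psi^2\le e^{C_1B}.\tag{A.1}$$

**Step 2: smoothness in $t$.** Put $\Phi_k(\vartheta,y)=E[1_{\mathcal E}u^{\otimes k}e^{i\vartheta T}\mid y]$. Let $(z',u')$ be a conditionally independent copy of $(z,u)$ given $y$. Given both copies, $y$ is Gaussian with covariance $\sigma^2I/(1+\rho^2)$. Hence
$$E|\Phi_k(\vartheta,y)|^2\le E\exp(-c\vartheta^2|u-u'|^2).$$
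The density of $(z,z')$ with respect to independence has second moment $(1-\rho^4)^{-n}$. Under independence, $u$ and $u'$ are independent and uniform. Cauchy–Schwarz therefore gives $P(|u-u'|\le\epsilon)\le C^n\epsilon^{(n-1)/2}$, and so $E|u-u'|^{-m}\le C^m$ for $1\le m\le n/4$. With $N=\lceil B^2\rceil$, Cauchy–Schwarz in $\vartheta$ yields
$$E\int|\vartheta|^N|\Phi_k(\vartheta,y)|\,d\vartheta\le(CN)^{N/2}.\tag{A.2}$$
The same proof applies with $T_0$ in place of $T$.

**Step 3: a good set.** Let $\Psi(y,\omega)=\int f_0\psi\,dt$. There is a set $\mathcal G$ of pairs $(y,t)$, symmetric in $y$, with $\gamma_0(\mathcal G^c)\le e^{-(C_1+6)B}$, on which:

1. $||y|-\sqrt n|\le B$, $\ |t-\rho\sqrt n|\le B$, and $f_0(t\mid y)\ge e^{-CB}$.
2. $\|\psi(y,t,\cdot)\|_2$ and $\|\Psi(y,\cdot)\|_2$ are at most $e^{CB}$.
3. The integrals in (A.2), for $T$, $T_0$ and all $k\le k_0$, are at most $e^{CB}(CN)^{N/2}$.
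4. $P(\mathcal E,\ |T-T_0|>B^2/\sqrt n\mid y)\le e^{-B^2}$.
5. $|f_1/f_0-1|\le n^{-1/3}$.

Items 1–3 follow from Gaussian tails and Markov's inequality. For item 4, the identity
$$T-T_0=-\rho r|\delta|^2/(2n)+\sigma\langle\delta,w\rangle/\sqrt n$$
bounds the unconditional probability by $2e^{-cB^3}$. For item 5, the log likelihood ratio of $(y,z_a)$ to $(y,z)$ is a quadratic polynomial of $L^2$ norm at most $C\eta/\sqrt n$. The exponential series, (F2) and conditioning give $\|f_1/f_0-1\|_B\le CB\eta/\sqrt n$. Markov's inequality then proves both items.

**Step 4: replacing $T$ by $T_0$.** Fix $(y,t)\in\mathcal G$ and write $f_0=f_0(t\mid y)$. For $0\le k<k_0$ and $Y\in\mathcal Y_k(y)$, put
$$D(t')=E[1_{\mathcal E}Y(u)(1\{T\le t'\}-1\{T_0\le t'\})\mid y].$$
Given $(y,r)$, the density of $T_0$ at $t'$ is proportional to $(|y|^2-t'^2)^{(n-3)/2}e^{\rho rt'/\sigma^2}$. Its logarithmic derivative is $O(B)$ when $|r-\sqrt n|\le B$ and $|t'-t|\le2/B$.

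Let $|t'-t|\le1/B$. By the last observation and items 1 and 4, the conditional probability that $\mathcal E$ holds and $t'$ lies between $T$ and $T_0$ is at most $\epsilon=CB^2n^{-1/2}f_0$. On this event, $\omega$ has a subprobability density bounded by $\Psi$. Hölder's inequality, (F2) and interpolation give
$$|D(t')|\le m^{k/2}\epsilon^{1-2/m}\|\Psi\|_2^{2/m}\le(Cb)^{k/2}n^{1/100}\epsilon,$$
where $m$ is a large constant multiple of $b$.

By Fourier inversion, (F2) and item 3, $|D^{(N+1)}|\le(2n)^{k/2}e^{CB}(CN)^{N/2}$. So on $[t-1/B,t+1/B]$, the function $D$ is within $e^{-B^2}$ of its Taylor polynomial of degree $N$ at $t$. Bernstein's inequality bounds the derivative of that polynomial at $t$ by $NB$ times its supremum on the interval. Hence $|D'(t)|\le(Cb)^{k/2}n^{-1/3}f_0$. Almost everywhere on $\mathcal G$, this reads
$$\Big|(1-t^2/|y|^2)^{k/2}\langle\psi(y,t,\cdot),Y\rangle-E[1_{\mathcal E}Y(u)\mid y,T_0=t]\Big|\le(Cb)^{k/2}n^{-1/3}.\tag{A.3}$$

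**Step 5: conclusion.** Take $\lambda=1_{\mathcal G}\psi f_0/f_1$ and $A_1=1_{\mathcal G}A$. Part (a) follows from (A.1), since $E_0\psi1_{\mathcal G^c}\le e^{-3B}$ and $\lambda\le2\,d\nu/d\gamma_0$.

On $\mathcal G$ we have $1-t^2/|y|^2\ge\sigma^2/2$. So (A.3) and (C2) give (c) for $k<k_0$. Item 2 gives it for $k=k_0$, because $e^{CB}\le(e^C)^{k_0}$.

For $k=0$, (A.3) gives $\lambda_0\le2$ and $|\varphi|\le Cn^{-1/3}+P(\mathcal E^c\mid y,T_0=t)$ on $\mathcal G$. Also $\gamma_1(\mathcal G^c)\le Cn^{-3}$ by Cauchy–Schwarz. This proves the first two claims of (b).

For the last claim, condition on $(z,u)$ and put $\varsigma=\langle u,z^\circ\rangle$. Then $T\sim N(\rho r\varsigma,\sigma^2)$. Independently, $(|y|^2-T^2)/\sigma^2$ is noncentral $\chi^2_{n-1}$ with parameter $\rho^2r^2(1-\varsigma^2)/\sigma^2$. The same holds under $\gamma_1$ with $\varsigma'=\langle z_a^\circ,z^\circ\rangle$.

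The Fisher information for the noncentrality is $O(1/n)$. Indeed, the derivative of the density is half the difference of the densities with $n+1$ and $n-1$ degrees of freedom. By data processing, their $\chi^2$-divergence is at most that between central $\chi^2_n$ and $\chi^2_{n-2}$, which is $2/(n-2)$.

Now $\|\varsigma-a\|_4\le\sqrt\eta/n$ by (C1). The identity $1-\varsigma'^2=(1-a^2)(|g|^2-\langle g,z^\circ\rangle^2)/|z_a|^2$, with $P(\varsigma'<0)\le e^{-cn}$, gives $\|\varsigma'-a\|_4\le C/n$. So the laws of $(|y|,t)$ under $\nu$ and $\gamma_1$ have squared Hellinger distance at most
$$CE[(r^2+r^4/n)(\varsigma-\varsigma')^2]\le C\eta/n .$$
Finally, $1+\bar\varphi\le2$ is the corresponding density ratio for $\lambda\gamma_1$, a measure within $Cn^{-2}$ of $\nu$. Hence $E_1\bar\varphi^2\le C\eta/n$. ∎

### A.3 Proof of Proposition A.2

The vectors $u_j$, $j\notin J$, are independent and uniform, and independent of the others. The full Gram matrix is therefore a fixed randomization of its $J\times J$ block. So we may assume $d=s$. We may also assume that $\epsilon=b^2d\eta/n$ is below a small constant.

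**Reduction to one column.** Let $y_1,\dots,y_d$ be Gaussian columns with correlation matrix $(\Sigma-\sigma^2I)/\rho^2\preceq pI$. Drawing $u_j\sim\nu(\cdot\mid y_j)$ independently gives the law $\mathbb P$ under study. Drawing from $\gamma_1(\cdot\mid y_j)$ gives a rotation invariant law $\mathbb Q$, under which the Gram matrix has law $\mathsf P_{\Sigma_a}$.

Let $q_0=c_0n/b^2$ with $c_0$ small, and put
$$\Lambda=\prod_j\lambda(y_j,u_j),\qquad \Lambda^*=\Lambda\,1\{\Lambda\le e^{q_0/2}\},\qquad \bar\Lambda=E_O\,\Lambda^*\circ O .$$
Here $O$ is uniform on $O(n)$ and acts on all vectors. Since $E_1[\lambda\mid y]\le1$, Lemma A.3(a) and Markov's inequality give
$$E_{\mathbb Q}\bar\Lambda\ge1-Cdn^{-2}-Cd\eta/q_0\ge1-C\epsilon .$$
For a rotation invariant event $\mathcal A$, we have $\mathbb P(\mathcal A)\ge E_{\mathbb Q}\bar\Lambda1_{\mathcal A}\ge\mathbb Q(\mathcal A)-\|\bar\Lambda-1\|_2$. It thus suffices to prove $E_{\mathbb Q}\bar\Lambda^2\le1+C\epsilon$.

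Put $\kappa(y,O)=\int\lambda(y,u)\lambda(Oy,Ou)\,\gamma_1(du\mid y)$. By (F1),
$$E_{\mathbb Q}\bar\Lambda^2\le E_O\min\{e^{q_0/2},\,(E_y\kappa^p)^{d/p}\}.\tag{A.4}$$
We claim that for $1\le q\le q_0$,
$$P_O\{E_y\kappa^p>1+Cb^2\eta q/n\}\le3e^{-q}.\tag{A.5}$$
Integrating this tail bound in (A.4) gives $1+C\epsilon+3e^{-q_0/2}\le1+C\epsilon$, as required.

**Proof of (A.5).** Write $\kappa=\sum_{k=0}^{k_0}\kappa_k$, where $\kappa_k$ is formed from $\lambda_k$. Since $\int f_1\varphi\,dt\le0$, we have $\kappa_0\le1+S_0$ with $S_0=\int f_1\varphi(y,t)\varphi(Oy,t)\,dt$. Put $S=S_0+\sum_{k\ge1}\kappa_k$. Then $0\le\kappa\le1+S$, so
$$\kappa^p\le1+pS+C(S^2+|S|^p).\tag{A.6}$$

*Degree zero.* By Lemma A.3(b), $|S_0|\le1$ and $E_yS_0^2\le C/n$. For fixed $(|y|,t)$, the function $\varphi-\bar\varphi$ of $y^\circ$ is even and centered. Lemma A.1(a) with $k=2$ and $m=q+1$ gives $E_yS_0\le C(\eta+q)/n$, except with probability $e^{-q}$.

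*Positive degrees.* Let $\alpha(y)^2=\int f_1A_1^2\,dt$ and write $\kappa_k=\alpha(y)\alpha(Oy)\chi_k(y,O)$. Given $y$ and $Oy$, the map $O$ is a uniform isometry between their orthogonal complements. Lemmas A.1(a) and A.3(c) give, for almost every $y$,
$$\|\chi_k(y,\cdot)\|_m\le(Cb^2mk/n)^{k/2}.$$
Hölder's inequality gives $\|\kappa_k\|_{L^p(y)}\le\|\alpha\|_{4p}^2\|\chi_k\|_{L^{2p}(y)}$. Apply Minkowski's and Markov's inequalities with $m=2p+2q/k$. Except with probability $e^{-pk-q}$,
$$\|\kappa_k\|_{L^p(y)}\le\eta^{1/(2p)}\{Cb^2(q+k)/n\}^{k/2}.$$
For small $c_0$ these bounds sum geometrically. So, except with probability $e^{-q}$,
$$\sum_{k\ge j}\|\kappa_k\|_{L^p(y)}\le C\eta^{1/(2p)}(b^2q/n)^{j/2},\qquad j=1,2 .$$

*The mean of degree one.* Write $\lambda_1=\sqrt{n-1}\,\langle F(y,t),\omega\rangle$. Then $F$ is an odd tangent field in $y^\circ$ with $E_1|F|^2\le Cb\eta$. Lemma A.1(b) gives $E_y\kappa_1\le Cb\eta q/n$, except with probability $e^{-q}$.

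Outside these three events, each of $E_yS$, $E_yS^2$ and $E_y|S|^p$ is at most $Cb^2\eta q/n$. Now (A.6) gives (A.5). ∎

### A.4 Proof of Theorem 4.1

For $Y\in\mathcal Y_k(y)$ with $k\le k_0$, Taylor's formula and (F2) give
$$Y(u)=\sum_{j=0}^k\frac{n^{-j/2}}{j!}\langle\nabla^jY(z^\circ),\delta^{\otimes j}\rangle,\qquad E[|\nabla^jY(z^\circ)|^2\mid y,T_0]\le2^kj!\,(2n)^j.\tag{A.7}$$
Since $|\delta|^2\le\beta$, conditions (C1) and (C2) hold with $b=C\beta$, $\eta=\beta^2$ and $A=1$. Proposition A.2 gives the stated bound with $\mathsf P_{\Sigma_a}$ in place of $\mathsf P_\Sigma$. The two Gaussian samples have divergence at most $Cn(1-a)^2|\Sigma-I|^2\le C\beta^2s/n$. Pinsker's inequality finishes the proof. ∎

### A.5 Proof of Theorem 4.2

All estimates are uniform over $\Sigma$ and $\xi$. We make several changes to the joint law, each of size $o(1)$ in TV. The Fisher information bound implies that translating $h^{\otimes n}$ by a vector $x$ changes it by at most $C|x|$ in TV.

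**Step 1: independent scales.** Represent the latent observations as $\xi_iG_i/|\Sigma^{-1/2}G_i|$, with $G_i\sim N_d(0,\Sigma)$. Let $z_j$ be the columns of the matrix with rows $G_i$. Then $R_j$ is the rank vector of $e^vz_j$, where
$$v_i=\log\xi_i-\log(|\Sigma^{-1/2}G_i|/\sqrt d).$$
The last term has second moment $O(1/d)$. At a cost $C\sqrt{n/d}$, we may therefore take $v\sim h^{\otimes n}$ independent of the $z_j$.

In this model, $R$ can be generated exactly from $v$ and the $z_j^\circ$, hence from the Pearson matrix. This proves the direction from $\mathsf P_\Sigma$ to ranks.

**Step 2: the initial estimate.** By the second condition on $h$, each $v_i$ is an increasing $M$-Lipschitz function of a standard logistic variable. So the range of $v$ is at most $CL$ with probability tending to one, and its largest spacing $\varrho$ is $O_P(1)$.

Hoeffding's inequality for the columns outside $J$, with $s\le\sqrt d$, gives
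$$\max_{ijk}|p_{ijk}(\hat v)-p_{ijk}(v)|=O_P(\sqrt{L/d}).$$
Consider a triple whose values of $v$ have diameter at most $2\varrho+1$. Its angles in Lemma 3.2 are bounded away from $0$ and $\pi/2$ in terms of $\varrho$. So differences of coordinates within all such triples are estimated with uniform error $O_P(\sqrt{L/d})$. Any two indices are joined by a chain of $O(L)$ such triples. Hence
$$\min_{c\in\mathbb R}|\hat v-v-c\mathbf 1|=O_P(\sqrt{nL^3/d})=o_P(\tau).$$
Adding a multiple of $\mathbf 1$ to $v^*$ does not change the conditional law of the output. We may thus take $v^*=v+\tau\zeta$, with $\zeta$ standard Gaussian and independent of $(v,R)$.

**Step 3: removing the generator.** Given $\zeta$, the law of $v^*$ is a translate of $h^{\otimes n}$. At a cost $C\tau\sqrt n$, we may take $v^*\sim h^{\otimes n}$ independent of $\zeta$, and $v=v^*-\tau\zeta$. We keep the conditional law of $R$ given $v$. We also condition on $|\zeta|\le2\sqrt n$. The law of $v$ given $v^*$ is now exactly the prior used in Algorithm 1.

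**Step 4: removing the correlated columns.** Put $\epsilon=sn\tau^2$, which tends to zero. Generate the ranks $R_j$, $j\in J$, with scales $v^*$ instead of $v$. The corresponding Gaussian arrays have divergence at most $Cs|v-v^*|^2\le C\epsilon$, so the cost is $o(1)$.

In the resulting model, let $\mu$ be the conditional law of $v$ given $(v^*,R)$. It is the law in Step 3 of Algorithm 1 with the factors $j\in J$ omitted. The algorithm therefore samples from $\mu$ reweighted by
$$W(v)=\prod_{j\in J}\pi_v(R_j)/\pi_{v^*}(R_j).$$
The expected TV distance between these two laws is at most $E\int|W-1|\,d\mu=E|W(v)-1|$.

Given $(v,v^*)$, each factor is a conditional expectation of the likelihood ratio of $e^vg$ to $e^{v^*}g$. Its moment of order $2M$ is at most $\exp(C|v-v^*|^2)$, and its expected logarithm is at least $-C|v-v^*|^2$. So (F1) gives $EW^2\le e^{C\epsilon}$, and Jensen's inequality gives $EW\ge e^{-C\epsilon}$. Thus $E|W-1|\to0$.

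It follows that the laws of $(\tilde v,R)$ and $(v,R)$ are $o(1)$ apart. We may return to the model of Step 1 and run the last step of the algorithm with $\tilde v=v$.

**Step 5: known scales.** Condition on $v$, with range at most $CL$. The rank regions are cones. So the last step applies independently to each $z_j^\circ$ a reversible admissible kernel. We bound its displacement for one pair $(z,x)$. Both vectors are standard Gaussian, and $e^vz$ and $e^vx$ have the same ranks.

Split the indices into $O(L)$ groups according to $\lfloor v_i\rfloor$. In a group of size $m$, rescale so that $0\le v_i<1$. Let $F$ be the average of the distribution functions of the $N(0,e^{2v_i})$ in the group. Mills' ratio gives $(\operatorname{logit}F)'\ge c$.

Let $r_i$ be the rank of index $i$ within its group, and $k_i=\min(r_i,m+1-r_i)$. By Bernstein's inequality, with probability at least $1-n^{-3}$, all $i$ satisfy
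$$|z_i|\le C\sqrt L,\qquad |r_i-mF(e^{v_i}z_i)|\le C(\sqrt{Lk_i}+L),$$
and the same holds for $x$. If $k_i\ge C'L$, both $\operatorname{logit}F(e^{v_i}z_i)$ and $\operatorname{logit}F(e^{v_i}x_i)$ are within $C\sqrt{L/k_i}$ of $\operatorname{logit}(r_i/(m+1))$. Then $(x_i-z_i)^2\le CL/k_i$. The other $O(L)$ indices of the group contribute $O(L)$ each.

Summing over groups, $n|x^\circ-z^\circ|^2\le\beta=CL^3$ with probability at least $1-n^{-2}$. Cancel each move that violates this bound. The kernel remains reversible and admissible, and the columns in $J$ change with probability at most $s/n^2$. Those outside $J$ remain independent and uniform. Theorem 4.1 bounds the remaining distance by $CL^6\sqrt{s/n}\to0$. ∎

### A.6 Proof of Theorem 4.5 (i) and (ii)

Normal order statistics satisfy $\mathrm{Var}(z_{(k)})\asymp1/(k\log(en/k))$ for $k\le(n+1)/2$ (Bobkov and Ledoux, 2019, Chapter 6). Let $x$ be a fresh sample arranged in the order of $z$. Then $|x-z|$ is the distance between two independent sorted samples. It is a Lipschitz function of the samples, so
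$$E|x-z|^2\asymp\ell,\quad\text{and }|x-z|\text{ has sub-Gaussian fluctuations of order one}.\tag{A.8}$$
Since $|\delta-(x-z)|\le||x|-\sqrt n|+||z|-\sqrt n|$, the same holds for $|\delta|$. This gives $1-a\asymp\ell/n$, and (C1) with $b=C$ and $\eta=C\ell$. It also gives $Ee^{c|\delta|^2}\le e^{C\ell}$.

**Proof of (i).** It suffices to verify (C2) with $b=C$ and $\eta=C\ell$. Most of $|\delta|^2$ comes from a few extreme coordinates, and we show that polynomials of low degree hardly see them.

Let $\omega$ be the direction of the projection of $z$ on $y^\perp$, and put $\mathcal I=\{i:\sqrt n|\omega_i|>\ell\}$. Then $P(i\in\mathcal I\mid y,T_0)\le2e^{-\ell^2/4}$. Let $\nabla^j_{\mathcal I}Y$ keep the entries of $\nabla^jY(z^\circ)$ whose first index is in $\mathcal I$. Telescoping gives
$$|\langle\nabla^jY,\delta^{\otimes j}\rangle|\le|\nabla^jY|\,|\delta_{\mathcal I^c}|^j+j\,|\nabla_{\mathcal I}^jY|\,|\delta|^j .$$
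Each entry of $\nabla^jY$ is harmonic. Cauchy–Schwarz and (F2), applied entrywise, give
$$E[|\nabla_{\mathcal I}^jY|^2\mid y,T_0]\le C^ke^{-\ell^2/8}E[|\nabla^jY|^2\mid y,T_0].$$
Insert these bounds in (A.7), apply Cauchy–Schwarz, and use $t^j/j!\le\theta^{-j}e^{\theta t}$. For $0<\theta<1$ we get
$$E[|Y(u)|\mid y,T_0]\le(C/\theta)^{k/2}A,\qquad A^2=E[e^{\theta|\delta_{\mathcal I^c}|^2}+e^{\theta|\delta|^2-\ell^2/8}\mid y,T_0].$$
It remains to show that $E\exp(2p\theta|\delta_{\mathcal I^c}|^2)\le C\ell$ for a small constant $\theta$.

Let $\mathcal X$ hold the indices of the $\lceil ne^{-\ell^4}\rceil$ smallest and the $\lceil ne^{-\ell^4}\rceil$ largest coordinates of $z$. The variances of the other order statistics sum to $O(\log\ell)$. Concentration as in (A.8) gives
$$E\exp(2p\theta|\delta_{\mathcal X^c}|^2)\le C\ell^{C\theta}.$$

Except with probability $1/n$, we have $|z_i|\ge\ell^2$ on $\mathcal X$, $|z|\le2\sqrt n$, and $c_*=\langle z,y\rangle/|y|^2\in[0,1]$. The projection of $z$ on $y^\perp$ is $(1-c_*\rho)z-c_*\sigma w$. So $i\in\mathcal X\setminus\mathcal I$ forces $|w_i|\ge(1-\rho)\ell^2-2\ell\ge\ell$.

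As $w$ is independent of $\delta$, we have $E\sum_i\delta_i^21\{|w_i|\ge\ell\}\le C\ell e^{-\ell^2/2}$. Therefore $P(|\delta_{\mathcal X\setminus\mathcal I}|>1)\le Ce^{-\ell^2/4}$. By Cauchy–Schwarz, this event contributes at most $Ce^{C\ell-\ell^2/8}$ to the exponential moment. This proves (C2), and Proposition A.2 gives (i).

**Proof of (ii).** We may assume $d\le n/2$. Let $\mathcal T_t$ multiply off-diagonal entries by $e^t$. It commutes with normalization to a correlation matrix. For $0\le t\le t_n=-2\log a$, let $W$ be Wishart with $n$ degrees of freedom and scale $\mathcal T_{-t}\Sigma=\Omega^{-1}$, and let $\mu_t$ be the law of $\mathcal T_tW$. By (i), it suffices to bound $\mathrm{TV}(\mu_0,\mu_{t_n})$.

Differentiating the Wishart density shows that twice the score of $\mu_t$ equals, up to an additive constant,
$$(n-d-1)\,\mathrm{tr}(W^{-1}D)-\mathrm{tr}(\Omega D)+\mathrm{tr}(\Omega^2W),\qquad D=\mathrm{diag}\,W .$$
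Its gradient in $W$ is
$$G=(n-d-1)(\mathrm{diag}\,W^{-1}-W^{-1}DW^{-1})-\mathrm{diag}\,\Omega+\Omega^2 .$$
At $W=n\Omega^{-1}$, this has operator norm $O(d/n)$. Standard Wishart bounds give $\|W/n-\Omega^{-1}\|_{op}=O(\sqrt{d/n})$ and $\|nW^{-1}\|_{op}=O(1)$ in every fixed moment. By the Gaussian Poincaré inequality, the score has variance at most $CE\|W\|_{op}|G|^2\le Cd^2$. Hence $\mathrm{TV}(\mu_0,\mu_{t_n})\le Cdt_n\le Cd\ell/n$. ∎

### A.7 Proof of Theorem 4.5 (iii)

Sufficiency follows from (ii) and Section 2.2. For necessity, pass to a subsequence with $d\ge2m$, where $m=\lfloor\epsilon n/\ell\rfloor$ and $\epsilon>0$ is small. We show that $\liminf\Delta\ge c\epsilon$.

**A prior.** Let $X,Z$ be $n\times m$ standard Gaussian matrices, and let $\Gamma$ be $m\times m$ with $N(0,1/n)$ entries, all independent. Put $Y=X\Gamma+Z$. The data are the columns of $(X,Y)$, padded with independent columns. Since $\|\Gamma\|_{op}\to0$ in probability, their correlation matrix given $\Gamma$ lies in $\Theta_d(d)$ with probability tending to one.

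Given the data, the columns of $\Gamma$ are independent normal vectors with covariance $V=(X^TX+nI)^{-1}$, and $\Gamma$ has mean $\bar\Gamma=VX^TY$. For an estimator $\tilde\Gamma$, put
$$Q=\frac nm\big(|\tilde\Gamma-\Gamma|^2-E|\bar\Gamma-\Gamma|^2\big),\qquad D=\frac nm|\tilde\Gamma-\bar\Gamma|^2 .$$
We have $\|nV-I/2\|_{op}\to0$ in probability, and $\mathrm{Var}(n\,\mathrm{tr}V)\le Cm/n$ by the Poincaré inequality. Expand $Q$ around $\bar\Gamma$. Given the data, it is the sum of $D$, an asymptotically $N(0,1/2)$ term, and a centered term of variance at most $4D/m$. Hence
$$P(Q\le0)=E\,\Phi(-\sqrt2D)+o(1),\tag{A.9}$$
where $\Phi$ is the standard normal distribution function.

**The Pearson matrix.** Use the estimator $\phi(C)=\sqrt{1+m/n}\,(C_{XX}+I)^{-1}C_{XY}$, set to zero if undefined. The vectors of column norms of $X/\sqrt n$ and $Y/\sqrt{n+m}$ are within $O_P(\sqrt{m/n})$ of $\mathbf 1$. Also $\|X^TY/n\|_{op}=O_P(\sqrt{m/n})$. So for the true Pearson matrix, $|\phi(C)-\bar\Gamma|=O_P(m/n)$. Then $D\to0$ in probability and $P(Q\le0)\to1/2$.

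**The ranks.** Now apply $\phi$ to any randomization of the ranks. Let $Y'$ be a conditionally independent copy of $Y$ given $(X,\Gamma,R)$. By exchangeability and the triangle inequality,
$$P(|\tilde\Gamma-\bar\Gamma|\ge t)\ge\tfrac12P(|VX^T(Y-Y')|\ge2t).\tag{A.10}$$

Condition on a column $g$ of $\Gamma$ with $|g|^2\le2m/n$. Let $y,y'$ be the corresponding columns of $Y,Y'$, and put $\mu=Xg$. Given $y$, we have $\mu\sim N(\vartheta y,\vartheta I)$ with $\vartheta=|g|^2/(1+|g|^2)$. Draw $\tilde y$ afresh from the law of $y$ given its ranks alone.

As in (A.1), the divergence of $(\mu,\tilde y)$ from $(\mu,y)$ is at most $\vartheta E|y-\tilde y|^2/2\le C\epsilon$. Both pairs give the same joint law to $\mu$ and the ranks. So the laws of $y$ given its ranks, with and without $\mu$, are within $C\sqrt\epsilon$ in mean TV. Hence $(y,y')$ is within $C\sqrt\epsilon$ of $(y,\tilde y)$, and (A.8) gives
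$$P(|y-y'|^2\ge c\ell)\ge1-C\sqrt\epsilon-o(1).$$

The pair $(y,y')$ is independent of $X(I-gg^T/|g|^2)$. So $|X^T(y-y')|^2$ is at least $|y-y'|^2$ times an independent $\chi^2_{m-1}$ variable. For small $\epsilon$, each column thus has $|X^T(y-y')|^2\ge cm\ell$ with probability at least $0.9$. By Markov's inequality, at least half of the columns do so with probability at least $0.8$.

Now (A.10) gives $P(D\ge c\epsilon)\ge1/3$, and (A.9) gives $P(Q\le0)\le1/2-c\epsilon+o(1)$. The event $\{Q\le0\}$ depends only on $\Gamma$ and the matrix supplied to $\phi$. Therefore $\liminf\Delta\ge c\epsilon$. ∎
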